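\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\limn}{\lim\limits_{n \to \infty}}
\newcommand{\sumn}{\sum\limits_{n = 0}^\infty}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cond}[1]{(\mathrm{C}#1_q)}

\title{A short proof of the rates of asymptotic regularity of the
Tikhonov-Mann iteration for families of mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of Cheval's rates of asymptotic and
$(T_n)$-asymptotic regularity for the Tikhonov-Mann iteration of a family of
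nonexpansive mappings in a $W$-hyperbolic space. Both rates come from one
geometric inequality and one real sequence: the length of the current step plus
the remaining variation of the parameters. The argument also removes two of the
quantitative data from the rate of $(T_n)$-asymptotic regularity.
\end{abstract}

\section{Introduction}

In \cite{Che23}, Cheval studies the Tikhonov-Mann iteration of a family
$(T_n : X \to X)$ of nonexpansive mappings of a $W$-hyperbolic space. Given
points $x_0, u \in X$ and sequences $(\lambda_n)$, $(\beta_n)$ in $[0,1]$, it reads
\begin{align}
    x_{n+1} = (1-\lambda_n) u_n + \lambda_n T_n u_n,
    \qquad u_n = (1-\beta_n) u + \beta_n x_n. \label{eq:tm}
\end{align}
The main result of that paper, consisting of its Theorems~3.5 and~3.7, gives
explicit rates for
\begin{align}
    \limn d(x_n, x_{n+1}) &= 0, \label{eq:ar} \\
    \limn d(x_n, T_n x_n) &= 0. \label{eq:Tar}
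\end{align}
These two properties are known as the asymptotic regularity and the
$(T_n)$-asymptotic regularity of $(x_n)$; the terminology has its origin in
\cite{BroPet66, BorReiSha92}.

For Hilbert spaces and $u = 0$, the iteration is due to Bo\c{t} and Meier
\cite{BotMei21}, following work on a single mapping in
\cite{YaoZhoLio09, BotCseMei19}. For a single mapping of a $W$-hyperbolic space,
Cheval and Leu\c{s}tean \cite{CheLeu22} computed general rates, and Cheval,
Kohlenbach and Leu\c{s}tean \cite{CheKohLeu23} found linear ones for special
parameters. Later work on families of mappings includes \cite{Che24, FirPin24}.

The proofs in \cite{CheLeu22, Che23} have two stages. The first derives a
recursive inequality for $d(x_n, x_{n+1})$ and obtains \eqref{eq:ar} from a
quantitative form \cite{LeuPin21} of Xu's lemma \cite{Xu02}. The second bounds
$d(x_n, T_n x_n)$ by a separate chain of geometric estimates
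\cite[Lemma~3.3]{Che23}, and then combines the first rate with further data on
$(\beta_n)$ and $(\lambda_n)$ \cite[Lemma~3.6]{Che23}. Recent analyses of related
iterations \cite{FirLeu25, DumLeu26} are organized in the same way.

In this paper we obtain both limits by estimating a single sequence $(V_n)$,
formed by adding to $d(x_n, x_{n+1})$ the variation of the parameters from time
$n$ onwards. We compare the $n$-th step of \eqref{eq:tm} with a step taken with
arbitrary parameters. Choosing the \emph{next} parameters shows that $V_n$ tends
to $0$. Choosing the \emph{limits} of $(\beta_n)$ and $(\lambda_n)$ shows that
$V_n$ also controls $d(x_n, T_n x_n)$, because the cost of passing to these limits
is already included in $V_n$. Thus the second chain of estimates and the
combination of rates are no longer needed, and no external result is used. We
recover the rates of \cite{Che23} exactly as given there, together with a simpler
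rate for \eqref{eq:Tar}.

The ingredients have precedents. The computation in Lemma~\ref{lem:comparison} is
that of \cite[Proposition~3.2.(6), (7)]{CheLeu22} and \cite[Lemma~3.2]{Che23},
with the parameters of one step left free. Adding the tail of a series of errors
to an almost decreasing sequence is a classical device (cf.\ \cite{RobSie71}), and
iterating the resulting inequality is the idea behind the summable case of Xu's
lemma. Our contribution is the observation that the same inequality and the same
tail also yield \eqref{eq:Tar}. The original rates were found within Kohlenbach's
program of proof mining, for which we refer to \cite{Koh08}.

\section{Preliminary notions}

\subsection{Quantitative notions}

We write $\N = \set{0, 1, \dots}$ and $\N^* = \N \setminus \set{0}$. A real
sequence $(a_n)$ tends to $a$ with \emph{rate} $\varphi : \N \to \N$ if
$\abs{a_n - a} \leq \frac{1}{k+1}$ whenever $n \geq \varphi(k)$. Rates for
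\eqref{eq:ar} and \eqref{eq:Tar} are called \emph{rates of asymptotic regularity}
and \emph{rates of $(T_n)$-asymptotic regularity}, respectively. For a series
$\sum_n b_n$ with nonnegative terms, a \emph{Cauchy modulus} (of its partial sums)
amounts to a function $\chi : \N \to \N$ such that
\begin{align*}
    \sum_{i > \chi(k)} b_i \leq \frac{1}{k+1} \quad \text{for all } k \in \N.
\end{align*}

\subsection{$W$-hyperbolic spaces}

Consider a metric space $(X, d)$ with a mapping
$W : X \times X \times [0,1] \to X$, and write $(1-\lambda)x + \lambda y$ for
$W(x, y, \lambda)$.

\begin{definition}[Kohlenbach \cite{Koh05}]
    One calls $(X, d, W)$ a \emph{$W$-hyperbolic space} when, for any
    $x, y, z, w \in X$ and $\lambda, \theta \in [0,1]$, \\[2mm]
    \begin{tabular}{ll}
        (W1) & $d(z, (1-\lambda)x + \lambda y) \leq (1-\lambda)d(z,x) + \lambda d(z,y)$, \\[1mm]
        (W2) & $d((1-\lambda)x + \lambda y, (1-\theta)x + \theta y) = \abs{\lambda - \theta} d(x,y)$, \\[1mm]
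        (W3) & $W(x, y, \lambda) = W(y, x, 1-\lambda)$, \\[1mm]
        (W4) & $d((1-\lambda)x + \lambda z, (1-\lambda)y + \lambda w) \leq (1-\lambda)d(x,y) + \lambda d(z,w)$.
    \end{tabular}
\end{definition}

By (W1), $W(x,y,0) = x$ and $W(x,y,1) = y$. Hence (W2) with $\theta = 0$ gives
\begin{align}
    d(x, (1-\lambda)x + \lambda y) = \lambda d(x,y). \label{eq:endpoint}
\end{align}

\section{Main results}

From now on, $X$ is a $W$-hyperbolic space, the mappings $T_n : X \to X$ are
nonexpansive (that is, $1$-Lipschitz) and have a common fixed point $p$, and
$(x_n)$, $(u_n)$ are given by \eqref{eq:tm}. The conditions below are numbered as
in \cite{Che23}; the use of a product in the first one goes back to \cite{Koh11}.

\medskip
\begin{tabular}{ll}
    $\cond{1}$ & $\prod\limits_{i=0}^{n} \beta_{i+1}$ tends to $0$ with rate $\sigma$; \\[3mm]
    $\cond{2}$ & $\sumn \abs{\beta_{n+1} - \beta_n}$ has Cauchy modulus $\chi_\beta$; \\[3mm]
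    $\cond{3}$ & $\sumn \abs{\lambda_{n+1} - \lambda_n}$ has Cauchy modulus $\chi_\lambda$; \\[3mm]
    $\cond{4}$ & $\beta_n$ tends to $1$ with rate $\eta$; \\[3mm]
    $\cond{5}$ & $\lambda_n \geq \frac{1}{\Lambda}$ for $n \geq N_\Lambda$, where $\Lambda \in \N^*$, $N_\Lambda \in \N$; \\[3mm]
    $\cond{6}$ & $\sumn d(T_{n+1}u_n, T_n u_n)$ has Cauchy modulus $\chi_T$.
\end{tabular}
\medskip

Fix $M \in \N^*$ with $M \geq \max\set{d(x_0,p), d(u,p)}$.\footnote{In
\cite{Che23}, $M$ is the ceiling of this maximum. It is positive except in the
trivial case $x_0 = u = p$, in which $x_n = p$ for all $n$.}
The closed ball of radius $M$ around $p$ contains $x_0$ and $u$, is closed under
convex combinations by (W1), and is mapped into itself by every $T_n$. It
therefore contains all the points $x_n$, $u_n$, $T_n u_n$, so that
\begin{align}
    d(u, x_n),\ d(u_n, T_n u_n),\ d(x_n, x_{n+1}) \leq 2M. \label{eq:bounds}
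\end{align}

The next lemma compares the $n$-th step of the iteration with an arbitrary step
of the same form.

\begin{lemma}\label{lem:comparison}
    Let $y \in X$, $\beta, \lambda \in [0,1]$, and let $T : X \to X$ be
    nonexpansive. Put $v = (1-\beta)u + \beta y$ and
    $z = (1-\lambda)v + \lambda Tv$. Then, for all $n \in \N$,
    \begin{align*}
        d(z, x_{n+1}) \leq \beta d(y, x_n) + d(Tu_n, T_n u_n)
        + 2M\big(\abs{\beta - \beta_n} + \abs{\lambda - \lambda_n}\big).
    \end{align*}
\end{lemma}
\begin{proof}
    Use the triangle inequality through $(1-\beta)u + \beta x_n$ and through
    $(1-\lambda)u_n + \lambda T_n u_n$, respectively. By (W4), (W2) and
    \eqref{eq:bounds},
    \begin{align*}
        d(v, u_n) &\leq \beta d(y, x_n) + 2M\abs{\beta - \beta_n}, \\
        d(z, x_{n+1}) &\leq (1-\lambda) d(v, u_n) + \lambda d(Tv, T_n u_n)
        + 2M\abs{\lambda - \lambda_n}.
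    \end{align*}
    Since $d(Tv, T_n u_n) \leq d(v, u_n) + d(Tu_n, T_n u_n)$ and
    $\lambda \leq 1$, the claim follows.
\end{proof}

Under $\cond{2}$, $\cond{3}$ and $\cond{6}$ we may define
\begin{align*}
    r_n &= \sum_{i=n}^{\infty} \Big( d(T_{i+1}u_i, T_i u_i)
    + 2M\abs{\beta_{i+1} - \beta_i} + 2M\abs{\lambda_{i+1} - \lambda_i} \Big), \\
    V_n &= d(x_n, x_{n+1}) + r_n.
\end{align*}

\subsection{General rates of asymptotic regularity}

We first prove \cite[Theorem~3.5]{Che23}, with $V_n$ in place of the smaller
quantity $d(x_n, x_{n+1})$.\footnote{The conclusion of that theorem is printed as
``$(T_n)$-asymptotically regular''. This is a misprint: what is proved and
subsequently used there is \eqref{eq:ar}. Its hypotheses do not imply
\eqref{eq:Tar}, as one sees by taking $X = \R$, $T_n = 0$, $x_0 = u = 1$,
$\lambda_n = 0$ and $\beta_n = \frac12$.}

\begin{theorem}\label{thm:ar}
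    Assume $\cond{1}$, $\cond{2}$, $\cond{3}$ and $\cond{6}$. Put
    \begin{align*}
        \chi(k) = \max\set{\chi_T(2(k+1)-1), \chi_\lambda(8M(k+1)-1), \chi_\beta(8M(k+1)-1)},
    \end{align*}
    and let $\psi_0 : \N \to \N^*$ satisfy
    $\frac{1}{\psi_0(k)} \leq \prod_{i=0}^{\chi(3k+2)} \beta_{i+1}$ for all
    $k \in \N$. Then $V_n$ tends to $0$ with rate
    \begin{align*}
        \Sigma(k) = \max\set{\sigma(6M(k+1)\psi_0(k) - 1), \chi(3k+2) + 1} + 1.
    \end{align*}
    In particular, $\Sigma$ is a rate of asymptotic regularity for $(x_n)$.
\end{theorem}
\begin{proof}
    Take $(y, \beta, \lambda, T) = (x_{n+1}, \beta_{n+1}, \lambda_{n+1}, T_{n+1})$
    in Lemma~\ref{lem:comparison}, so that $z = x_{n+2}$, and add $r_{n+1}$ to
    both sides. This gives
    \begin{align}
        V_{n+1} \leq \beta_{n+1} d(x_n, x_{n+1}) + r_n
        = \beta_{n+1} V_n + (1 - \beta_{n+1}) r_n. \label{eq:V}
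    \end{align}
    Fix $k$ and let $N = \chi(3k+2) + 1$. For $n \geq N$ we have $r_n \leq r_N$,
    hence $V_{n+1} - r_N \leq \beta_{n+1}(V_n - r_N)$. Moreover,
    $V_N - r_N \leq 2M$ by \eqref{eq:bounds}. Thus, for $n \geq \Sigma(k) > N$,
    \begin{align*}
        V_n - r_N \leq 2M \frac{\beta_1 \cdots \beta_n}{\beta_1 \cdots \beta_N}
        \leq \frac{2M\psi_0(k)}{6M(k+1)\psi_0(k)} = \frac{1}{3(k+1)},
    \end{align*}
    by the choice of $\psi_0$ and by $\cond{1}$ at the index $n-1$. The definition
    of $\chi$ gives
    \begin{align*}
        r_N \leq \frac{1}{6(k+1)} + \frac{2M}{24M(k+1)} + \frac{2M}{24M(k+1)}
        = \frac{1}{3(k+1)}.
    \end{align*}
    Adding the last two inequalities, we get $V_n \leq \frac{1}{k+1}$.
\end{proof}

\subsection{General rates of $(T_n)$-asymptotic regularity}

The last assertion of the next theorem is \cite[Theorem~3.7]{Che23}.

\begin{theorem}\label{thm:Tar}
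    In addition to the hypotheses of Theorem~\ref{thm:ar}, suppose that
    $\beta_n \to 1$ and $\liminf_n \lambda_n \geq \frac{1}{\Lambda}$, where
    $\Lambda \in \N^*$. Then
    \begin{align*}
        \Phi(k) = \Sigma(\Lambda(k+1) - 1)
    \end{align*}
    is a rate of $(T_n)$-asymptotic regularity for $(x_n)$. In particular, under
    $\cond{4}$ and $\cond{5}$, so is
    \begin{align*}
        \widetilde{\Sigma}(k) = \max\set{N_\Lambda, \Sigma(2\Lambda(k+1) - 1), \eta(4M\Lambda(k+1) - 1)}.
    \end{align*}
\end{theorem}
\begin{proof}
    By $\cond{3}$, $(\lambda_n)$ has a limit
    $\lambda_\infty \in [\frac{1}{\Lambda}, 1]$. Take
    $(y, \beta, \lambda, T) = (x_n, 1, \lambda_\infty, T_n)$ in
    Lemma~\ref{lem:comparison}. Then $v = x_n$,
    $z = (1-\lambda_\infty)x_n + \lambda_\infty T_n x_n$ and
    \begin{align*}
        d(z, x_{n+1}) \leq 2M\big(\abs{1 - \beta_n} + \abs{\lambda_\infty - \lambda_n}\big) \leq r_n,
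    \end{align*}
    because $1 - \beta_n = \sum_{i \geq n} (\beta_{i+1} - \beta_i)$ and
    $\lambda_\infty - \lambda_n = \sum_{i \geq n} (\lambda_{i+1} - \lambda_i)$.
    By \eqref{eq:endpoint},
    \begin{align}
        \lambda_\infty d(x_n, T_n x_n) = d(x_n, z) \leq d(x_n, x_{n+1}) + r_n = V_n.
        \label{eq:residual}
    \end{align}
    Hence $d(x_n, T_n x_n) \leq \Lambda V_n$, and $\Phi$ is a rate by
    Theorem~\ref{thm:ar}. The last assertion holds since
    $\widetilde{\Sigma}(k) \geq \Phi(2k+1)$.
\end{proof}

This completes the proof of the main result of \cite{Che23}. Unlike
$\widetilde{\Sigma}$, the rate $\Phi$ involves neither $\eta$ nor $N_\Lambda$, and
$\Phi \leq \widetilde{\Sigma}$ whenever $\Sigma$ is nondecreasing. A reduction in
the opposite direction was used by Leu\c{s}tean \cite{Leu07} for the Halpern
iteration: for monotone parameters, a rate of convergence serves as a Cauchy
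modulus for their variation.

For concrete parameters one can also sum \eqref{eq:V} directly. We illustrate this
with the parameters of \cite[Example~3.8]{Che23}, where the rates are quadratic,
corresponding to bounds of order $n^{-1/2}$. For the Halpern iteration in normed
spaces, bounds obtained by solving such recursions are studied in \cite{ConCom23}.

\begin{example}
    Take $\lambda_n = \lambda \in (0,1)$, $\beta_n = 1 - \frac{1}{n+1}$ and
    $\gamma_n = 1 + \frac{1}{n+1}$, and suppose that
    $d(T_m x, T_n x) \leq \frac{\abs{\gamma_m - \gamma_n}}{\gamma_n} d(T_n x, x)$
    for all $x \in X$ and $m, n \in \N$. Then, for $n \geq 1$,
    \begin{align*}
        \max\set{d(x_n, x_{n+1}), \lambda d(x_n, T_n x_n)}
        \leq \frac{M(10 + 4\ln n)}{n+1}.
    \end{align*}
\end{example}
\begin{proof}
    By \eqref{eq:bounds},
    $d(T_{n+1}u_n, T_n u_n) \leq 2M(\gamma_n - \gamma_{n+1})$, so
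    $r_n \leq \frac{4M}{n+1}$ and $V_0 \leq 6M$. Inequality \eqref{eq:V} becomes
    $(n+2)V_{n+1} \leq (n+1)V_n + r_n$. Therefore
    \begin{align*}
        (n+1)V_n \leq 6M + 4M\sum_{i=1}^{n} \frac{1}{i} \leq M(10 + 4\ln n),
    \end{align*}
    and the claim follows from the definition of $V_n$ and \eqref{eq:residual}.
\end{proof}

\end{document}
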